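# On the Sample Complexity of Random Binary Choquet Hierarchies

Claude

*Autonomous unpublished manuscript*

### Abstract

A hierarchical Choquet integral (HCI) is read through its tree, so a tree learned from data should be the one that generated the data. Bresson et al. (2021) studied when the whole aggregation function determines the tree, and asked how many examples are needed to find it. We show that polynomially many do not suffice, even for typical models with known marginal utilities and noiseless scores. We consider complete binary trees on $n$ criteria, with weights drawn independently from a symmetric law on $[1/3,2/3]$ whose density is continuous and positive at $1/2$. These hierarchies are identifiable. Yet for any nondegenerate i.i.d. criteria, every learner given $\exp((\log_2 n)^{2.1})$ examples fails to recover the hierarchy with probability tending to one. For i.i.d. uniform criteria, $\exp((\log_2 n)^{20})$ examples suffice, so the sample complexity is quasi-polynomial. For the same criteria, the worst case over identifiable models with this tree shape and weight range is $2^{\Theta(n)}$.

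## 1 Introduction

Multi-criteria decision models often group criteria into compound criteria, which are grouped in turn until a global score is obtained. In an HCI, each group is aggregated by a Choquet integral. The tree explains the score to the decision maker, and two trees that fit the same data offer competing explanations.

Bresson et al. (2021) addressed this issue by reading the tree from the *separation frontiers* of the model, the surfaces across which its weights change. They left open the sample complexity of learning the hierarchy. The difficulty is that a finite dataset may lie entirely on one side of a frontier.

**Example 1.** Let $\mathcal A(a,b)$ equal $(2a+b)/3$ if $a\ge b$, and $(a+b)/2$ otherwise. The models
$$\mathcal A(\mathcal A(a_1,a_2),\mathcal A(a_3,a_4))\quad\text{and}\quad \mathcal A(\mathcal A(a_1,a_3),\mathcal A(a_2,a_4))$$
are different functions with different trees. Both return the arithmetic mean whenever $a_1<a_2<a_3<a_4$.

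One might expect this situation to disappear when the criteria are independent and identically distributed (i.i.d.) and the weights are chosen at random. We show that it then arises by itself among the *compound* criteria. At height $\ell$, the variation of a score across alternatives is at most of order $1/\ell$ times its variation across models. High in the tree, which of two siblings has the larger score thus depends mostly on the model, and hardly on the alternative.

Our results concern complete binary trees with non-additive aggregators and weights in $[1/3,2/3]$. Under the assumptions of Section 3.2, we prove the following.

- For random weights and i.i.d. criteria, $\exp((\log_2 n)^{2.1})$ examples do not reveal the hierarchy, whatever the computing power of the learner (Theorem 1). This is the main result.
- For random weights and uniform criteria, $\exp((\log_2 n)^{20})$ examples do reveal it (Theorem 2).
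- For worst-case weights and uniform criteria, the required number is $2^{\Theta(n)}$ (Theorem 3).

For comparison, $O(n^2)$ adaptively chosen alternatives recover a random hierarchy (Proposition 4).

Section 2 discusses earlier work and Section 3 defines the setting. Sections 4 and 5 present the lower and upper bounds. The proofs are in Appendix A.

## 2 Related Work

The Choquet integral (Choquet 1953) is a standard model of interacting criteria. Timonin (2016) studied the uniqueness of its parameters in the flat case. Bresson et al. (2020) learn HCIs whose hierarchy is given.

The closest work is (Bresson et al. 2021), which states identifiability of the hierarchy under two assumptions, H1 and H2, on the Möbius coefficients. All our models satisfy both. We do not rely on that theorem, since its hypotheses as printed admit nested maxima, which can be regrouped. Identifiability of the hierarchy in our class follows from Proposition 2. We know of no earlier superpolynomial lower bound on the number of examples needed to recover a random HCI.

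Li and Mossel (2025) derive learning lower bounds for tree-structured compositions from their noise sensitivity. Our argument is different: we exhibit distinct trees that produce exactly the same data.

The mechanism has a known counterpart in random neural networks, where distinct inputs become increasingly correlated with depth (Poole et al. 2016). For infinitely wide ReLU networks at critical initialization, the correlation at depth $\ell$ is $1-\Theta(\ell^{-2})$ (Hayou, Doucet, and Rousseau 2019). Lemma 3 is an analogue for nodes with two inputs, where Gaussian formulas are unavailable. Lemma 1 adapts an idea of Hanin and Nica (2018): the law of the gradient of a random network at a fixed input can be described without reference to that input. Here this law is a multiplicative cascade (Kahane and Peyrière 1976). The step from indistinguishable pairs to a lower bound follows the methods of Le Cam and Assouad (Yu 1997).

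## 3 Formal Background

### 3.1 Binary HCIs

Let $n=2^h$. The marginal utilities are known, so an alternative is a vector $x\in[0,1]^n$.

**Definition 1.** A model in $\mathcal B_h$ is a complete binary tree of height $h$ whose leaves are labeled bijectively by the criteria. Each internal node $v$ has parameters $\alpha_v\ne\beta_v$ in $[1/3,2/3]$, and aggregates the scores $a,b$ of its left and right children by
$$\mathcal A_v(a,b)=\begin{cases}\alpha_va+(1-\alpha_v)b&\text{if }a\ge b,\\ \beta_va+(1-\beta_v)b&\text{if }a<b.\end{cases}$$

This is the Choquet integral with Möbius coefficients $\alpha_v$, $1-\beta_v$ and $\beta_v-\alpha_v$. All three are nonzero, which gives H1 and H2.

We write $f_v(x)$ for the score of $v$, $f(x)$ for the score of the root, and $\Delta_v(x)$ for the left score minus the right score at $v$. The *cluster* of a node is the set of criteria below it. The *hierarchy* is the set of all clusters. The *root split* is the unordered pair of clusters of the children of the root.

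The parameter used by $v$ at $x$ is called *active*. Give the left edge of $v$ this weight and the right edge the complementary weight. Multiplying along paths gives a probability vector $w(x)$ such that $f(x)=\langle w(x),x\rangle$.

The formulas extend to real inputs, and $f(x+t\mathbf 1)=f(x)+t$. Each score is increasing in the score of a descendant $k$ levels below, with slope between $3^{-k}$ and $1$.

### 3.2 Assumptions

**Assumption A1.** In a *random model*, the labeling is uniform and all $\alpha_v,\beta_v$ are drawn independently from a law $\nu$ on $[1/3,2/3]$. This law is symmetric about $1/2$ and has a continuous density that is positive at $1/2$. The uniform law is an example.

**Assumption A2.** The learner receives $m$ examples $(x,f(x))$. The alternatives are independent of each other and of $f$. Their coordinates are i.i.d. with a law $\pi$ on $[0,1]$ of mean $\bar x$ and positive variance.

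The learner knows $h$, $\nu$ and $\pi$, and may be randomized. Noisy scores and pairwise comparisons can be simulated from exact scores, so our lower bounds also cover them.

Throughout, $c$ and $C$ denote positive constants that depend only on $\nu$ and $\pi$ and may change between occurrences. We write $t^\pm=\max(\pm t,0)$.

## 4 A Superpolynomial Lower Bound

### 4.1 Variation of the Compound Criteria

For $W\sim\nu$, set
$$\rho=\mathbb E[W^2+(1-W)^2]=\tfrac12+2\operatorname{Var}W\in(\tfrac12,\tfrac59].$$
A *cascade* of height $k$ is the random vector of path products obtained by giving the two edges below each node weights $W$ and $1-W$, independently across nodes.

**Lemma 1.** *Let $G$ be a random model of height $k$, with inputs indexed by leaf position. Let $Y,Y'$ be bounded random vectors, jointly independent of $G$, and let $w$ be an independent cascade. Then:*

*(a) $G(Y)$ has the law of $\langle w,Y\rangle$;*

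*(b) $\mathbb E\,\varphi(G(Y)-G(Y'))\le\mathbb E\,\varphi(\langle w,Y-Y'\rangle)$ for every convex $\varphi:\mathbb R\to\mathbb R$.*

**Lemma 2.** *Let $Z$ have i.i.d. coordinates with $\log\mathbb Ee^{\lambda Z_i}\le A\lambda^2+B|\lambda|^3$ for all real $\lambda$, where $A,B\ge0$. For an independent cascade $w$ of height $k$,*
$$\log\mathbb Ee^{\lambda\langle w,Z\rangle}\le\rho^kA\lambda^2+\big(3^{-k}B+C(\rho^kA)^{3/2}\big)|\lambda|^3 .$$

Now evaluate *one* random model $f$ of height $\ell$ at two independent alternatives $x,x'$, and put
$$X_\ell=\frac{f(x)-\bar x}{\rho^{\ell/2}},\qquad X'_\ell=\frac{f(x')-\bar x}{\rho^{\ell/2}},\qquad D_\ell=X_\ell-X'_\ell,\qquad r_\ell=\mathbb ED_\ell^2 .$$
By Lemma 1(a), $X_\ell$ has mean zero and the same variance as $\pi$, at every height. In contrast, $D_\ell$ tends to zero.

**Lemma 3.** *We have $\mathbb ED_\ell^4\le Cr_\ell^2$ for $\ell\ge0$, and $r_\ell\le C/\ell^2$ for $\ell\geq 1$.*

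Since $h=\log_2 n$, this variance bound controls only polylogarithmically many examples. The next lemma strengthens it enough to control superpolynomially many.

**Lemma 4.** *For all $\ell\ge0$ and $t\ge0$,*
$$\Pr(|X_\ell|\ge t)\le Ce^{-ct^{3/2}},\qquad \Pr(\ell\,|D_\ell|\ge t)\le Ce^{-ct^{3/2}}.$$

### 4.2 Main Result

Let $e_H(m)$ be the least probability of error with which the root split of a random model of height $H$ can be found from $m$ examples. The following bound comes from reproducing the situation of Example 1 at the four grandchildren of the root.

**Proposition 1.** *There are constants $q\in(0,1)$ and $j_0$ such that, for $j_0\le j\le\ell$ and $m\ge1$,*
$$e_{\ell+2}(m)\ge c\Big(q^{2^{j+1}}-Cm\exp\big(-c(\ell\rho^{-j/2})^{3/2}\big)\Big).$$

A larger $j$ describes a rarer ambiguity that survives more examples. A large tree has many subtrees, so it contains rare ambiguities.

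**Theorem 1.** *Assume A1 and A2, and let $h$ be large enough.*

*(i) If $m\le\exp(h^{2.1})$, every learner recovers the hierarchy with probability at most $\exp(-cn^{1/4})$.*

*(ii) If $m\le\exp(ch^{3/2})$, every learner gets even the root split wrong with probability at least $c$.*

## 5 A Quasi-Polynomial Upper Bound

In this section, $\pi$ is uniform on $[0,1]$, and $\Pr_x$ denotes probability over the alternative alone.

### 5.1 Crossing the Separation Frontiers

For $f\in\mathcal B_h$, define
$$p(f)=\min_v\ \min\{\Pr\nolimits_x(\Delta_v>0),\ \Pr\nolimits_x(\Delta_v<0)\}.$$
Placing the criteria of one child above $1/2$ and those of the other below $1/2$ shows that $p(f)\ge2^{-n}$.

**Proposition 2.** *If $f,g\in\mathcal B_h$ have different hierarchies, then $\Pr_x(f\ne g)\ge p(f)/(32n^4)$. Given $m\ge Cn^7/p(f)$ examples of $f$, with probability at least $1-1/n$ every model in $\mathcal B_h$ that fits them has the hierarchy of $f$.*

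It remains to bound $p(f)$ for a random model. The key is that the decay in Lemma 3 is only polynomial.

**Lemma 5.** *For all $\ell\ge0$, $r_\ell\ge c(\ell+1)^{-6}$.*

**Proposition 3.** *A random model satisfies $p(f)\ge\exp(-Ch^{19})$ with probability $1-o(1)$.*

### 5.2 Main Result

Propositions 2 and 3 together give the following.

**Theorem 2.** *Assume A1 and A2 with $\pi$ uniform, and let $m\ge\exp(h^{20})$. With probability $1-o(1)$, every model in $\mathcal B_h$ that fits the examples has the true hierarchy.*

### 5.3 Worst-Case Models and Chosen Alternatives

**Theorem 3.** *Assume A2 with $\pi$ uniform. For every $f\in\mathcal B_h$, $Cn^72^n$ examples determine the hierarchy with probability at least $1-1/n$. Conversely, there are two models in $\mathcal B_h$ such that every learner with $m\le e^{cn}$ fails on one of them with probability at least $1/2-o(1)$.*

**Proposition 4.** *Under A1, the exact scores of $O(n^2)$ adaptively chosen alternatives determine the hierarchy almost surely.*

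## 6 Conclusion and Perspectives

Identifiability of HCIs under H1 and H2 cannot be strengthened to recovery from polynomially many random examples. The obstruction already appears for balanced binary trees with random moderate weights and independent criteria. In this setting, questioning a decision maker who gives exact scores is superpolynomially more efficient than observing one.

Our bounds are asymptotic and do not say at which $n$ the effect matters in practice. They leave the exponent of $\log n$ between $2.1$ and $20$, and Theorem 2 makes no claim about running time. Other tree shapes remain to be studied, as do laws that favor one sign of interaction, for which Lemma 1 fails.

## A Proofs

We repeatedly use the following consequences of A1:
$$W^3+(1-W)^3\le\tfrac13,\quad W^4+(1-W)^4\le\tfrac{17}{81},\quad \theta:=\frac1{3\rho^{3/2}}<0.95,\quad \rho^{-1/2}\ge2^{0.42}.$$

### A.1 Proof of the Lower Bound

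**Proof of Lemma 1:** Fix an input $y$ and expose the parameters from the leaves upwards. Which of $\alpha_v,\beta_v$ is active depends only on parameters strictly below $v$. Given everything exposed earlier, the active parameter therefore has law $\nu$. Hence $w(y)$ is a cascade for each fixed $y$, which proves (a).

A segment splits into finitely many intervals on which all active parameters are constant. Thus
$$G(y)-G(y')=\int_0^1\langle w(y'+t(y-y')),\,y-y'\rangle\,dt .$$
Apply Jensen's inequality in $t$, then average over $G$ with $y,y',t$ fixed. This proves (b). $\square$

**Proof of Lemma 2:** Let $Q=W^2+(1-W)^2\in[0,1]$. For $t\ge0$, the trivial bound and Hoeffding's lemma give
$$\log\mathbb Ee^{tQ}\le\rho t+\min(t,t^2)\le\rho t+t^{3/2}.$$
Suppose the logarithm of the moment generating function at height $k$ is at most $A_k\lambda^2+B_k|\lambda|^3$. Conditioning on the root weight bounds it at height $k+1$ by
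$$\log\mathbb Ee^{A_k\lambda^2Q}+\tfrac13B_k|\lambda|^3 .$$
We may therefore take $A_{k+1}=\rho A_k$ and $B_{k+1}=B_k/3+A_k^{3/2}$. Solving gives $A_k=\rho^kA$ and
$$B_k=3^{-k}B+(\rho^{k-1}A)^{3/2}\sum_{i<k}\theta^i.\qquad\square$$

**Proof of Lemma 3:** Consider a node of height $\ell+1$. Its children give independent copies $(U_1,U_1')$ and $(U_2,U_2')$ of $(X_\ell,X'_\ell)$. Put
$$d_i=U_i-U_i',\qquad \Delta=U_1-U_2,\qquad\Delta'=U'_1-U'_2 .$$
Let $\xi=\alpha-\frac12$ and $\xi'=\beta-\frac12$. The aggregator is $\frac{a+b}2+\xi(a-b)^+-\xi'(a-b)^-$, so
$$\sqrt\rho\,D_{\ell+1}=\tfrac12(d_1+d_2)+\xi(\Delta^+-\Delta'^+)-\xi'(\Delta^--\Delta'^-).$$
The three terms are orthogonal in $L^2$. Moreover,
$$(\Delta^+-\Delta'^+)^2+(\Delta^--\Delta'^-)^2=(d_1-d_2)^2-2(\Delta\Delta')^- .$$
Taking second moments yields
$$r_{\ell+1}=r_\ell-\frac{2\operatorname{Var}W}{\rho}\,\mathbb E(\Delta\Delta')^-,\qquad \rho\,r_{\ell+1}\ge\frac{r_\ell}2. \tag{1}$$
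In particular, $0<r_\ell\le r_0\le1$.

*Fourth moment.* The $d_i$ are independent and symmetric. By Lemma 1(b) with $k=1$,
$$\rho^2\,\mathbb ED_{\ell+1}^4\le\tfrac{17}{81}\mathbb ED_\ell^4+\tfrac38r_\ell^2 .$$
By (1), the ratio $\kappa_\ell=\mathbb ED_\ell^4/r_\ell^2$ satisfies $\kappa_{\ell+1}\le\frac{68}{81}\kappa_\ell+\frac32$. It is therefore bounded.

*Decay.* Let $\eta=\sqrt{r_\ell/2}$. The Paley–Zygmund inequality now gives
$$\Pr(|D_\ell|\ge\eta)\ge c. \tag{2}$$
The variables $S_i=(U_i+U_i')/2$ have second moment at most $1$. Hence, for a large constant $R$, we have $\Pr(|d_i|\ge\eta,\ |S_i|\le R)\ge c$.

Partition $[-R,R]$ into at most $C/\eta$ intervals $I$ of length at most $\eta/2$. Exchanging $x$ and $x'$ shows that
$$q_I:=\Pr(d_i\ge\eta,\ S_i\in I)=\Pr(d_i\le-\eta,\ S_i\in I).$$
Thus $\sum_Iq_I\ge c$, and $\sum_Iq_I^2\ge c\eta$ by Cauchy–Schwarz. So with probability at least $c\eta$, we have $d_1\ge\eta$, $d_2\le-\eta$ and $|S_1-S_2|\le\eta/2$. On this event,
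$$\Delta\Delta'=(S_1-S_2)^2-\tfrac14(d_1-d_2)^2\le-\tfrac34\eta^2 .$$
By (1), $r_{\ell+1}\le r_\ell-cr_\ell^{3/2}$. Hence $r_{\ell+1}^{-1/2}\ge r_\ell^{-1/2}+c$, and the claim follows. $\square$

**Proof of Lemma 4:** It suffices to prove $\log\mathbb Ee^{\lambda V}\le C(\lambda^2+|\lambda|^3)$ for $V=X_\ell$ and $V=\ell D_\ell$. Markov's inequality with $\lambda=\pm c\sqrt t$ then gives the tails for $t\ge1$, and smaller $t$ is covered by enlarging $C$.

For $X_\ell$, apply Lemmas 1(a) and 2 to $Z_i=x_i-\bar x$, with $A=1/8$ and $B=0$.

For $D_\ell$ with $\ell\ge1$, cut the tree at height $\ell_0=\lceil\ell/40\rceil$ and put $k=\ell-\ell_0$. The differences $Z_v=f_v(x)-f_v(x')$ at height $\ell_0$ are i.i.d., symmetric and bounded by $1$. Their variance is $A=\rho^{\ell_0}r_{\ell_0}$. They satisfy
$$\log\mathbb Ee^{\lambda Z_v}\le A\lambda^2+|\lambda|^3.$$
Indeed, for $|\lambda|\le1$ use $\cosh z\le1+z^2$ on $[-1,1]$, and for $|\lambda|>1$ use $|Z_v|\le1$.

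Apply Lemma 1(b) to the top $k$ levels, and then Lemma 2. By Lemma 3, $\rho^kA\le C\rho^\ell/\ell^2$. Since $3^{1/40}\theta<1$, we also have
$$3^{-k}=3^{\ell_0}\theta^\ell\rho^{3\ell/2}\le C\rho^{3\ell/2}/\ell^3 .$$
Rescaling $\lambda$ by $\ell\rho^{-\ell/2}$ gives the required bound. $\square$

**Proof of Proposition 1:** Each $X_k$ has mean zero, a fixed positive variance and, by Lemma 4, a bounded fourth moment. By Hölder's inequality, $\mathbb EX_k^+=\mathbb EX_k^-=\frac12\mathbb E|X_k|\ge c$. Paley–Zygmund then gives $q\in(0,1)$ such that, for every $k$,
$$\Pr(X_k\ge q)\ge q,\qquad\Pr(X_k\le-q)\ge q .$$

*Step 1: an ordering shared by all examples.* Let $T_1,\dots,T_4$ be the subtrees of height $\ell$, from left to right. Let $y_i$ be the score of $T_i$, centered and scaled like $X_\ell$. Put $\sigma=q\rho^{-j/2}$, and choose $j_0$ so that $\sigma^2\ge128$ for $j\ge j_0$.

Consider the first example. If the $2^j$ nodes at depth $j$ in $T_4$ all have score at least $\bar x+q\rho^{(\ell-j)/2}$, then $y_4\ge\sigma$. Thus $\Pr(y_4\ge\sigma)\ge q^{2^j}$, and likewise $\Pr(y_1\le-\sigma)\ge q^{2^j}$. By Chebyshev's inequality, each of the events $|y_2|\le\sigma/8$ and $|y_3|\le\sigma/8$ has probability at least $1/2$. These four events are independent.

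Let $\mathcal G$ be the event that *every* example satisfies
$$y_1\le-\tfrac78\sigma,\qquad |y_2|,|y_3|\le\tfrac14\sigma,\qquad y_4\ge\tfrac78\sigma .$$
Lemma 4 bounds the probability that $y_i$ differs by more than $\sigma/8$ between the first example and another one. A union bound gives
$$\Pr(\mathcal G)\ge\tfrac14q^{2^{j+1}}-Cm\exp\big(-c(\ell\rho^{-j/2})^{3/2}\big). \tag{3}$$

On $\mathcal G$, the left child of the root has scaled score at most $-\frac7{24}\sigma+\frac16\sigma<0$. Similarly, the right child has positive scaled score. So the $\beta$ parameters of the root, its left child and its right child are active on all examples. Call them $b=(b_0,b_1,b_2)$. On every example, the root averages the scores of $T_1,\dots,T_4$ with the weights
$$P(b)=\big(b_0b_1,\ b_0(1-b_1),\ (1-b_0)b_2,\ (1-b_0)(1-b_2)\big).$$

*Step 2: a second model with the same data.* The map $P$ is a diffeomorphism from $(0,1)^3$ onto the open simplex. Define $\psi(b)$ by exchanging the two middle coordinates of $P(b)$ and applying $P^{-1}$. Then $\psi$ is a smooth involution fixing $(\frac12,\frac12,\frac12)$, so its Jacobian determinant there is $\pm1$. By A1, this point has a $\psi$-invariant neighborhood $V\subset[\frac13,\frac23]^3$ of positive probability such that
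$$\nu^{\otimes3}(\psi(S))\ge\tfrac12\nu^{\otimes3}(S)\quad\text{for all measurable }S\subseteq V.$$

Let $\Omega=\mathcal G\cap\{b\in V\}$. By independence, $\Pr(\Omega)\ge c\Pr(\mathcal G)$. Let $\Phi$ exchange $T_2$ and $T_3$, together with their labels and parameters, and replace $b$ by $\psi(b)$. It leaves everything else fixed, including the alternatives.

The exchange of subtrees preserves both the probability measure and $\mathcal G$. So $\Phi$ is an involution of $\Omega$ that reduces probabilities by a factor of at most $2$. By Step 1, it preserves every observed score, and it changes the root split.

Fix a learner and its internal randomness, and let $F$ be its failure event. Then $\Phi(\Omega\setminus F)\subseteq F$, so $\Pr(\Omega)\le3\Pr(F)$. Together with (3), this proves the proposition. $\square$

**Proof of Theorem 1:** Part (ii) is Proposition 1 with $\ell=h-2$ and $j=j_0$.

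For (i), let $H=\lfloor h/2\rfloor$ and $\ell=H-2$. Take the largest $j$ with $q^{2^{j+1}}\ge n^{-1/4}$. Then $2^j=\Theta(h)$, so $j_0\le j\le\ell$ for large $h$, and
$$(\ell\rho^{-j/2})^{3/2}\ge c\,(h^{1.42})^{3/2}=c\,h^{2.13}.$$
Proposition 1 gives $e_H(m)\ge cn^{-1/4}$ for $m\le\exp(h^{2.1})$.

There are $K=2^{h-H}\ge\sqrt n$ subtrees of height $H$. Reveal to the learner their clusters and positions, all parameters above them, and their scores on every example. This can only help. Given the clusters, the $K$ subtrees and their data are independent copies of the problem of height $H$.

The posterior law of the $K$ root splits is therefore a product. The best probability of finding all of them is
$$(1-e_H(m))^K\le\exp(-cn^{1/4}).\qquad\square$$

### A.2 Proof of the Upper Bound

**Proof of Proposition 2:** Let $v$ be a lowest node of $f$ whose cluster is not a cluster of $g$. The two models have the same clusters at all smaller heights. Write $p=p(f)$.

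For a criterion $k$ below $v$, the function $\Delta_v$ is strictly monotone in $x_k$. Let $\zeta_k\in[0,1]$ be the value of $x_k$ at which it changes sign, given the other coordinates. Set $\zeta_k=0$ if there is no sign change. The Efron–Stein inequality gives
$$p/2\le\operatorname{Var}\mathbf 1_{\{\Delta_v>0\}}\le\sum_k\mathbb E\,\zeta_k(1-\zeta_k).$$
Fix $k$ such that $\zeta=\zeta_k$ satisfies $\mathbb E\,\zeta(1-\zeta)\ge p/(2n)$.

Let $A,B$ be the clusters of the children of $v$, with $k\in B$. Let $A'$ be the sibling of $A$ in $g$. Then $A'$ is also a cluster of $f$, and it is disjoint from $A\cup B$.

Put $t=1/(4h3^h)$, $\tau=t\zeta(1-\zeta)$ and
$$Q=\{x:\zeta-\tau<x_k<\zeta\}.$$
This set has measure at least $tp/(2n)$ and depends only on the criteria in $A\cup B$. The map $T$ that adds $\tau$ to $x_k$ sends $Q$ injectively into the cube, preserves measure, and reverses the sign of $\Delta_v$.

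Let $u$ be a proper ancestor of $v$. Pick a criterion below the child of $u$ that does not lead to $v$. In this criterion, $\Delta_u$ is monotone with absolute slope at least $3^{-h}$. Hence $\Pr_x(|\Delta_u|\le t\mid Q)\le2t3^h$. So there is a subset $Q'\subseteq Q$, of at least half the measure of $Q$, on which $|\Delta_u|>t$ for all proper ancestors $u$. On $Q'$, the map $T$ changes none of their active parameters.

Consider the ratio
$$R_f=\sum_{i\in A}\partial_if\Big/\sum_{i\in A'}\partial_if ,$$
and define $R_g$ likewise. Almost everywhere, each sum is the product of the edge weights from the root to the corresponding cluster.

For almost every $x\in Q'$, the map $T$ changes exactly one factor in the numerator of $R_f$, namely the one at $v$. It changes no factor in the denominator. So $R_f(Tx)\ne R_f(x)$. On the other hand, $R_g$ depends only on the criteria in $A\cup A'$, so $R_g(Tx)=R_g(x)$.

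Piecewise affine functions have equal gradients almost everywhere on the set where they agree. Thus, for almost every $x\in Q'$, the models differ at $x$ or at $Tx$. It follows that
$$\Pr\nolimits_x(f\ne g)\ge\frac{tp}{8n}\ge\frac p{32n^4}=:\varepsilon .$$

For the second claim, we use two published results.

- A class of sets with $a$ real parameters, whose membership test uses $b$ arithmetic operations and comparisons, has VC dimension $O(ab)$ (Goldberg and Jerrum 1995).
- For such a class, of VC dimension $d$, a sample of size $O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ meets every member of probability at least $\varepsilon$, except with probability $\delta$ (Blumer et al. 1989).

For each of the $n!$ labelings of $g$, the sets $\{f\ne g\}$ form such a class with $d=O(n^2)$. Take $\delta=1/(n\cdot n!)$ and a union bound. Since $\log(1/\varepsilon)=O(n)$, a sample of size $Cn^7/p$ suffices. $\square$

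**Proof of Lemma 5:** Let $M_\ell=\rho^{-\ell}\|w\|_2^2$ for a cascade $w$ of height $\ell$. Then $\mathbb EM_\ell=1$ and
$$\rho^2\,\mathbb EM_{\ell+1}^2\le\tfrac{17}{81}\mathbb EM_\ell^2+\tfrac18 .$$
So the second moments are bounded, and $\Pr(M_\ell\ge\frac12)\ge c$ by Paley–Zygmund.

We have $9\rho\le5$. For $k\le\ell$, the variable $M_\ell$ is therefore at least $5^{-k}$ times the maximum of $2^k$ independent copies of $M_{\ell-k}$. Hence
$$\Pr(M_\ell<5^{-k}/2)\le(1-c)^{2^k}.$$
Since also $M_\ell\ge5^{-\ell}$, we obtain $\mathbb EM_\ell^{-1/2}\le C$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball 1986). By Lemma 1(a), $X_\ell$ thus has a density bounded by $\sqrt2\,\mathbb EM_\ell^{-1/2}\le C$. In the notation of the proof of Lemma 3, this gives $\Pr(|\Delta|\le t)\le Ct$.

If $\Delta\Delta'<0$, then $|\Delta|$ and $|\Delta'|$ are both at most $|d_1-d_2|$. Taking $t=r_\ell^{1/3}$, we get
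$$\Pr(\Delta\Delta'<0)\le Ct+2r_\ell/t^2\le Cr_\ell^{1/3}.$$
By Cauchy–Schwarz and Lemma 3,
$$\mathbb E(\Delta\Delta')^-\le\big(\mathbb E(d_1-d_2)^4\big)^{1/2}\Pr(\Delta\Delta'<0)^{1/2}\le Cr_\ell^{7/6}.$$
Now (1) gives $r_\ell-r_{\ell+1}\le Cr_\ell^{7/6}$ and $r_{\ell+1}\ge r_\ell/2$. Hence $r_{\ell+1}^{-1/6}-r_\ell^{-1/6}\le C$, and summing proves the lemma. $\square$

**Proof of Proposition 3:** We show that, with probability $1-o(1)$, every node $u$ satisfies
$$\Pr\nolimits_x(f_u(x)>\tfrac12)\ge\exp(-Ch^{19}). \tag{4}$$
The same argument with the directions reversed bounds $\Pr_x(f_u(x)<\frac12)$. The proposition follows, because siblings depend on disjoint criteria.

Fix the labeling and draw an auxiliary alternative $x'$. By (2), symmetry and Lemma 5, there is $c_1>0$ such that $\Pr(D_k\ge c_1h^{-3})\ge2c_1$ for all $k\le h$. Put $\tau_k=c_1h^{-3}\rho^{k/2}$. Call a node $y$ of height $k$ *good* if
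$$\Pr\nolimits_x\big(f_y(x)\ge f_y(x')+\tau_k\big)\ge c_1 .$$
Over the choice of $(f,x')$, each node is good with probability at least $c_1$, independently for disjoint subtrees.

Let $I=\lceil2\log_2h\rceil$ and $J=\lceil16\log_2h\rceil$, so that $2^{I+J}\le4h^{18}$. Consider the following properties.

1. Every node $u$ of height $\ell$ satisfies $|f_u(x')-\frac12|\le h\rho^{\ell/2}$.
2. Every node $y$ satisfies $\Pr_x(f_y(x)\ge f_y(x'))\ge n^{-2}$.
3. Every node of height at least $I$ has a good descendant $I$ levels below it.

At a given node, Property 1 fails with probability at most $Ce^{-ch^{3/2}}$, by Lemma 4. Property 2 fails with probability $n^{-2}$, because its left side is uniform on $[0,1]$ given $f$. Property 3 fails with probability at most $(1-c_1)^{h^2}$. There are fewer than $2n$ nodes, so all three properties hold with probability $1-o(1)$. Assume that they do.

Let $u$ have height $\ell$. If $\ell<I+J$, we obtain (4) by requiring all criteria below $u$ to exceed $1/2$.

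Otherwise, for each node $z$ lying $J$ levels below $u$, select a good node $I$ levels below $z$. Put $\tau=\tau_{\ell-I-J}$. Require $f_y(x)\ge f_y(x')$ at all nodes $y$ lying $I+J$ levels below $u$, and $f_y(x)\ge f_y(x')+\tau$ at the selected ones. For large $h$, independence shows that this event has probability at least
$$n^{-2\cdot2^{I+J}}\ge\exp(-Ch^{19}).$$

On this event, every $z$ satisfies $f_z(x)\ge f_z(x')+3^{-I}\tau$. Since the aggregators are monotone and commute with translations,
$$f_u(x)-f_u(x')\ge3^{-I}\tau=c_1h^{-3}(3\sqrt\rho)^{-I}\rho^{-J/2}\rho^{\ell/2}.$$
Using $3\sqrt\rho\le2^{1.2}$ and $\rho^{-1/2}\ge2^{0.42}$, the right side is at least $c\,h^{-3-2.4+6.72}\rho^{\ell/2}$. This exceeds $h\rho^{\ell/2}$ for large $h$. Property 1 now gives $f_u(x)>1/2$, which proves (4). $\square$

### A.3 Proofs for Section 5.3

**Proof of Theorem 3:** The upper bound follows from Proposition 2 and $p(f)\ge2^{-n}$.

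For the lower bound, build four subtrees $T_1,\dots,T_4$, each on $n/4$ criteria, from aggregators $\frac{a+b}2+\xi|a-b|$. In $T_i$, use $\xi=\xi_i=(2i-5)/18$ at height $1$, and $\xi=1/(1000h)$ at greater heights.

The score of $T_i$ is within $1/1000$ of the average of its $n/8$ scores at height $1$. These scores are independent, with mean $z_i=\frac12+\xi_i/3$. By Hoeffding's inequality, every $T_i$ has score within $1/100$ of $z_i$, except with probability $8e^{-c_2n}$ for some constant $c_2>0$.

Give the top three nodes $\alpha=2/3$ and $\beta=1/2$. Form two models by arranging the subtrees in the orders $T_1T_2T_3T_4$ and $T_1T_3T_2T_4$. Since $z_{i+1}-z_i=1/27>2/100$, the four scores increase with $i$ outside the exceptional event. By Example 1, the two models then agree.

For $m\le e^{c_2n/2}$, the two datasets therefore coincide with probability $1-o(1)$, while the hierarchies differ. $\square$

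**Proof of Proposition 4:** Suppose the clusters of height $\ell<h$ are known. For two of them, $A$ and $B$, set $\varphi(s,t)=f(s\mathbf 1_A+t\mathbf 1_B)$.

Up to a positive factor and the order of the arguments, $\varphi(s,t)$ equals $\mathcal A_v(u_As,u_Bt)$. Here $v$ is the lowest common ancestor of $A$ and $B$, and $u_A,u_B$ are products of weights along the paths from the children of $v$ down to $A$ and $B$. If $A,B$ are siblings, then $u_A=u_B=1$. Otherwise $u_A\ne u_B$ almost surely.

The only kink of $\varphi$ lies on the ray $u_As=u_Bt$. So $A,B$ are siblings exactly when $\varphi$ is affine on both segments joining $(1,1)$ to $(1,0)$ and to $(0,1)$. Each segment has at most one kink, so its endpoints and midpoint decide whether $\varphi$ is affine on it.

Five scores per pair thus determine the clusters of height $\ell+1$. The total is $O(\sum_\ell(n/2^\ell)^2)=O(n^2)$. $\square$
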